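# HOW MUCH a SECOND LIFTING CAN IMPROVE the SDP BOUND on the MAX-CUT GAIN

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, Lasserre hierarchy, Hermite polynomials.

## Abstract

The *gain* of a bound for the Max-Cut problem, MC, is the amount by which it exceeds the expected weight of a random cut. We determine the largest factor by which a further lifting can reduce the gain of the basic semidefinite programming, SDP, bound. For the second lifting of Anjos and Wolkowicz, this factor tends to $(2+\sqrt7)/3$ as the number of nodes $n$ grows. For their tighter variant it never exceeds $(3+\sqrt{17})/4$. For level $d$ of the Lasserre hierarchy it never exceeds the square of the largest zero of the Hermite polynomial $He_{d+1}$. This square equals $3$ for $d=2$ and is less than $4d$ for every $d$. The upper bounds hold for all quadratic boolean maximization problems. Each constant is approached, as $n\to\infty$, by graphs with nonnegative weights.

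## 1 Introduction

Anjos and Wolkowicz [2] strengthen the basic SDP relaxation of MC by adding the constraints $X^2=nX$ and $X\circ X=E$ and lifting a second time. A tighter variant appears in [3], and level two of the Lasserre hierarchy [12] is tighter still, see [14]. These relaxations are much more expensive than the basic one. It is therefore natural to ask for the *most* that they can achieve: by what factor can a second lifting improve the first bound on a single instance?

Adding a multiple of the identity to the objective matrix shifts all bounds by the same amount. So we compare gains, i.e. we subtract from each bound the average value of the objective. The basic gain can exceed the true gain by a factor of order $\log n$, see [1], so a priori the improvement could grow with $n$. We show that it stays bounded, and we find the constants (see Table 1 and Theorem 2.1).

| Relaxation | Limit of the largest improvement factor, as $n\to\infty$ |
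|---|---|
| second lifting [2] | $(2+\sqrt7)/3\approx 1.549$ |
| tighter variant [3] | $(3+\sqrt{17})/4\approx 1.781$ |
| Lasserre, level 2 | $3$ |
| Lasserre, level 3 | $3+\sqrt6$ |
| Lasserre, level $d$ | (largest zero of $He_{d+1}$)$^2$ |

Table 1: Improvement in the gain. In all rows but the first, the constant is an upper bound for every $n$. In the first row it is an upper bound up to $O(1/n)$.

The upper bounds come from explicit constructions. After it is moved a fixed fraction of the way to the identity, *every* feasible matrix of the basic relaxation can be lifted. For instance, $\frac13X+\frac23I$ always has a degree 4 extension, and $\frac13$ is the best constant valid for all $n$. It also follows that the three relaxations in the first three rows differ from each other by constant factors (Corollary 2.1).

The rest of this section fixes notation and discusses earlier work. Section 2 defines the relaxations and states the main theorem. The upper bounds are proved in Section 3 for the second lifting and in Section 4 for the Lasserre hierarchy. Section 5 contains the matching lower bounds.

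### 1.1 Background

#### 1.1.1 Notation and Preliminaries

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $e$ for the all-ones vector, $E=ee^T$, and $\circ$ for the Hadamard product. The Euclidean norm of a vector is $|\cdot|$, the Frobenius norm of a matrix is $\|\cdot\|$, and $\mathbb E$ denotes expectation. The **elliptope** is

$$\mathcal E_n:=\{X\in\mathcal S^n: X\succeq0,\ \operatorname{diag}(X)=e\}.$$

Each $X\in\mathcal E_n$ is the Gram matrix of unit vectors $v_1,\dots,v_n$ in some $\Re^r$.

The monic **Hermite polynomials** satisfy $tHe_k=He_{k+1}+kHe_{k-1}$. For a standard Gaussian $g$, they satisfy $\mathbb E\,He_j(g)He_k(g)=k!\,\delta_{jk}$. We set

$$\xi_d:=\text{the largest zero of }He_{d+1}.$$

Let $J$ be the symmetric matrix with rows and columns indexed by $0,\dots,d$ whose only nonzero entries are $J_{k-1,k}=J_{k,k-1}=\sqrt k$. Its characteristic polynomial is $He_{d+1}$. Since $J$ is nonnegative, its operator norm is $\xi_d$, and $\xi_d$ has a nonnegative eigenvector. The row sums of $J$ give $\xi_d^2<4d$, and it is classical that $\xi_d^2/(4d)\to1$, see [19].

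#### 1.1.2 The Max-Cut Gain

We consider

$$\text{MC}\qquad \max\{x^TQx: x\in\{-1,1\}^n\},\qquad Q\in\mathcal S^n .$$

The objective has average value $\operatorname{trace}Q$. For a graph with weights $w_{ij}$ and Laplacian $L$, we take $Q=\frac14L$. Then $\operatorname{trace}Q$ is half of the total weight. The basic relaxation [7] maximizes $\operatorname{trace}QX$ over $\mathcal E_n$.

The ratio of the basic gain to the true gain is $O(\log n)$, see [17, 5], and this order is attained [1]. To our knowledge, $O(\log n)$ was also the best general bound on the improvement obtainable from any relaxation in Table 1. Laurent and Varvitsiotis [15] show that the valid inequalities on at most $k$ nodes improve the gain by at most the Grothendieck constant of $K_k$. For the triangle inequalities this is $3/2$. Their argument does not cover the semidefinite constraint of a second lifting, which involves all nodes at once.

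The closest earlier results lift basic solutions under extra hypotheses. Mohanty, Raghavendra and Xu [16] map $\mathcal E_n$ to degree 4 solutions. Their loss depends on the entries, row norms and spectral norm of $X$, and is unbounded in general. Kunisky [10] reaches higher degrees for incoherent, well-conditioned $X$, and Bandeira and Kunisky [4] treat equiangular tight frames. For suitable matrices these constructions lose less than ours. Ours apply to all matrices, with the optimal worst-case loss as $n\to\infty$.

At the other extreme, there may be no improvement at all. By [8, 13], even Lasserre level two gives the basic bound $25/4$ on $K_5$, whose maximum cut is $6$. Thus the strict improvement asserted in [2, Theorem 3.1] does not hold for every instance. We do not use that theorem.

Three ideas are borrowed. Scaling down a Gaussian vector is the first step of the roundings in [17, 5]. Gaussian symmetric matrices are used to build degree 4 solutions in [11]. Instances whose nodes are spread over a sphere or Gaussian space appear in [6, 9].

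## 2 The Relaxations and Their Improvement Factors

### 2.1 Second Lifting

The variable of the second lifting is a matrix $Y\succeq0$ indexed by a symbol $0$ and the pairs $\{i,j\}$, where $i=j$ is allowed. It satisfies $\operatorname{diag}(Y)=e$ and $Y_{0,ii}=1$.

Call a random matrix $M\in\mathcal S^n$ **admissible** if

$$M_{ii}=1,\qquad \mathbb E M_{ij}^2=1,\qquad\forall i,j .$$

The matrices $Y$ above are exactly the second moment matrices of the vectors $(1,(M_{ij})_{i\le j})$ with $M$ admissible. (Given $Y$, take $M$ Gaussian with the required mean and covariance.) The relaxation MCPSDP3 of [2, (3.10)] therefore maximizes $\operatorname{trace}QX$ over

$$\mathcal A_n:=\{\mathbb EM:\ M\text{ admissible},\ \mathbb EM^2=n\,\mathbb EM\}.$$

For admissible $M$, the last constraint is equivalent to

$$\sum_{k\ne i,j}\mathbb E M_{ik}M_{jk}=(n-2)\,\mathbb EM_{ij},\qquad\forall i\ne j. \tag{2.1}$$

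The tighter variant in [3] imposes this term by term:

$$\mathcal B_n:=\{\mathbb EM:\ M\text{ admissible},\ \mathbb EM_{ik}M_{jk}=\mathbb EM_{ij}\ \ \forall i,j,k\}.$$

Here the constraints with a repeated index hold automatically.

### 2.2 Higher Liftings

A **pseudoexpectation of degree $2d$** is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2d$ in $x_1,\dots,x_n$ such that

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}(x_i^2-1)q=0\quad(\deg q\le2d-2),\qquad \tilde{\mathbb E}p^2\ge0\quad(\deg p\le d).$$

Level $d$ of the Lasserre hierarchy optimizes over the set $\mathcal L_n^d$ of the matrices $\tilde{\mathbb E}xx^T$. We have

$$\mathcal L^2_n\subseteq\mathcal B_n\subseteq\mathcal A_n\subseteq\mathcal L_n^1=\mathcal E_n .$$

All these sets are compact and convex, and contain $xx^T$ for every $x\in\{-1,1\}^n$.

### 2.3 The Improvement Factor

For any one of these sets $\mathcal R$, the **gain** is

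$$\gamma(Q,\mathcal R):=\max_{X\in\mathcal R}\operatorname{trace}QX-\operatorname{trace}Q .$$

It is positive unless $Q$ is diagonal. The **improvement factor** is

$$\rho(\mathcal R):=\sup_{Q\text{ not diagonal}}\frac{\gamma(Q,\mathcal E_n)}{\gamma(Q,\mathcal R)} .$$

We write $\rho_+(\mathcal R)$ for the same supremum restricted to $Q=\frac14L$ with nonnegative weights. Thus $1\le\rho_+\le\rho$. The first part of the next lemma is the usual dilation argument, cf. [15].

**Lemma 2.1** *Let $0<c\le1$.*

1. *If $I+c(X-I)\in\mathcal R$ for all $X\in\mathcal E_n$, then $\rho(\mathcal R)\le1/c$.*
2. *If $\rho_+(\mathcal R)\le1/c$, then for each $X\in\mathcal E_n$ there is $X'\in\mathcal R$ with $X'_{ij}\le cX_{ij}$ for all $i\neq j$.*

**Proof.** The first part holds because $\operatorname{trace}Q(X-I)$ is linear in $X-I$.

For the second, consider the vectors $(X'_{ij})_{i<j}+\delta$ with $X'\in\mathcal R$ and $\delta\ge0$. They form a closed convex set. If this set misses $(cX_{ij})_{i<j}$, then separation gives weights $w\ge0$, not all zero, with

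$$c\sum_{i<j}w_{ij}X_{ij}<\min_{X'\in\mathcal R}\sum_{i<j}w_{ij}X'_{ij}.$$

For the corresponding $Q=\frac14L$ we have $\operatorname{trace}Q(X-I)=-\frac12\sum_{i<j}w_{ij}X_{ij}$. Hence $c\,\gamma(Q,\mathcal E_n)>\gamma(Q,\mathcal R)$, a contradiction. ■

**Theorem 2.1** *For all $n\ge4$ and $d\ge1$,*

$$\rho(\mathcal A_n)\le\Big(\sqrt7-2-\frac{2(3-\sqrt7)}{n-2}\Big)^{-1},\qquad \rho(\mathcal B_n)\le\frac{3+\sqrt{17}}4,\qquad \rho(\mathcal L_n^d)\le\xi_d^2 .$$

*Moreover, for fixed $d$,*

$$\lim_{n\to\infty}\rho(\mathcal A_n)=\frac{2+\sqrt7}3,\qquad \lim_{n\to\infty}\rho(\mathcal B_n)=\frac{3+\sqrt{17}}4,\qquad \lim_{n\to\infty}\rho(\mathcal L^d_n)=\xi_d^2,$$

*and the same limits hold for $\rho_+$.*

The upper bounds follow from Lemma 2.1(1) and Theorems 3.1, 3.2 and 4.1. The lower bounds are Theorems 5.1 and 5.2.

**Corollary 2.1** *For all sufficiently large $n$, each of the following holds for some graph on $n$ nodes with nonnegative weights, not all zero:*

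$$\gamma(Q,\mathcal A_n)\ge1.14\,\gamma(Q,\mathcal B_n),\qquad \gamma(Q,\mathcal B_n)\ge1.68\,\gamma(Q,\mathcal L_n^2),\qquad \gamma(Q,\mathcal A_n)\ge1.93\,\gamma(Q,\mathcal L_n^2).$$

**Proof.** Let $\mathcal R'\subseteq\mathcal R$ be two of these sets. If $Q$ nearly attains $\rho_+(\mathcal R')$, then $\gamma(Q,\mathcal R)/\gamma(Q,\mathcal R')$ is at least $\rho_+(\mathcal R')/\rho(\mathcal R)$, up to an arbitrarily small error. Now apply Theorem 2.1. ■

## 3 Upper Bounds - Second Lifting

We construct an admissible matrix by adding three kinds of noise to a multiple of $X$. One is shared by all entries, one is attached to each node, and one is attached to each pair.

**Lemma 3.1** *Let $\frac12\le c\le1$, $s:=2c-1$ and $\kappa:=1-c$. Suppose that $b^2\le3-4c$ and $0\le\theta\le\min\{\kappa,\frac32s\}$. Then for each $X\in\mathcal E_n$ there is an admissible $M$ with $\mathbb EM=I+b(X-I)$ such that, for distinct $i,j,k$,*

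$$\mathbb EM_{ik}M_{jk}=cX_{ij}+(b^2+3c-2)X_{ik}X_{jk}-\frac\theta n(X^2)_{ij}. \tag{3.1}$$

**Proof.** Let $X$ be the Gram matrix of $v_1,\dots,v_n\in\Re^r$. For $x,y\in\Re^r$, put

$$\sigma(x):=\frac1n\sum_l\langle v_l,x\rangle^2,\qquad \tau(x,y):=\frac1n\sum_l\big|\langle v_l,x\rangle y+\langle v_l,y\rangle x\big|^2 .$$

*Shared noise.* Choose $l$ uniformly at random, and take an orthonormal basis whose first vector is $v_l$. In this basis, let $G\in\mathcal S^r$ have independent centered Gaussian entries on and above the diagonal. Their variances are

- $2s-\frac43\theta$ in position $(1,1)$,
- $s-\frac13\theta$ in the rest of the first row,
- $2s$ on the rest of the diagonal,
- $s$ elsewhere.

All are nonnegative. In coordinates, $|x_1y+y_1x|^2=4x_1^2y_1^2+\sum_{a>1}(x_1y_a+y_1x_a)^2$. Therefore

$$\mathbb E(x^TGy)^2=s\big(|x|^2|y|^2+\langle x,y\rangle^2\big)-\tfrac\theta3\tau(x,y). \tag{3.2}$$

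*Node noise.* For a unit vector $y$, consider the following quadratic form in $x$:

$$K_y(x):=\kappa\big(|x|^2-\langle x,y\rangle^2\big)+\theta\big(\tfrac13\tau(x,y)-\sigma(x)\big). \tag{3.3}$$

We claim that it is nonnegative. Write $x=ty+x'$ with $x'\perp y$, and put $\alpha=\langle v_l,y\rangle$ and $\beta=\langle v_l,x'\rangle$. The $l$-th term in the average $\frac13\tau-\sigma$ is

$$\tfrac13\big((2t\alpha+\beta)^2+\alpha^2|x'|^2\big)-(t\alpha+\beta)^2=\tfrac13(t\alpha-\beta)^2+\tfrac13\alpha^2|x'|^2-\beta^2\ \ge\ -|x'|^2 .$$

So $K_y(x)\ge(\kappa-\theta)|x'|^2\ge0$. Hence there are centered Gaussian vectors $z_1,\dots,z_n$, independent of each other and of $G$, with $\mathbb E\langle x,z_k\rangle^2=K_{v_k}(x)$.

*Pair noise.* For $i\neq j$, let

$$M^0_{ij}:=bX_{ij}+v_i^TGv_j+\langle v_i,z_j\rangle+\langle v_j,z_i\rangle .$$

With $t=X_{ij}$, equations (3.2) and (3.3) give

$$\mathbb E(M^0_{ij})^2=(s+2\kappa)+(b^2+s-2\kappa)t^2+\theta\big(\tfrac13\tau(v_i,v_j)-\sigma(v_i)-\sigma(v_j)\big).$$

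Here $s+2\kappa=1$ and $b^2+s-2\kappa=b^2+4c-3\le0$. Also $\tau(v_i,v_j)\le2\sigma(v_i)+2\sigma(v_j)$. Thus $\mathbb E(M^0_{ij})^2\le1$. We may therefore add independent centered variables $\varepsilon_{ij}=\varepsilon_{ji}$ so that $M_{ij}:=M^0_{ij}+\varepsilon_{ij}$ has second moment exactly one. With $M_{ii}:=1$, the matrix $M$ is admissible and has the required mean.

It remains to prove (3.1). Put $\phi_k:=(bI+G)v_k+z_k$, so that $M_{ik}=\langle v_i,\phi_k\rangle+\langle v_k,z_i\rangle+\varepsilon_{ik}$. For distinct $i,j,k$, independence gives

$$\mathbb EM_{ik}M_{jk}=\mathbb E\langle v_i,\phi_k\rangle\langle v_j,\phi_k\rangle .$$

By (3.2) and (3.3),

$$\mathbb E\langle x,\phi_k\rangle^2=(s+\kappa)|x|^2+(b^2+s-\kappa)\langle x,v_k\rangle^2-\theta\sigma(x).$$

Since $s+\kappa=c$ and $s-\kappa=3c-2$, polarization in $x$ yields (3.1). ■

**Theorem 3.1** *Let $c=(\sqrt{17}-3)/2$. Then $I+c(X-I)\in\mathcal B_n$ for all $X\in\mathcal E_n$.*

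**Proof.** We have $\frac12<c<1$ and $c^2=2-3c\le3-4c$. Apply Lemma 3.1 with $b=c$ and $\theta=0$. The right-hand side of (3.1) is then $cX_{ij}=\mathbb EM_{ij}$. ■

For $\mathcal A_n$, the unwanted terms in (3.1) need only cancel after summation over $k$. This is the purpose of $\theta$.

**Theorem 3.2** *Let $n\ge3$ and $c=\sqrt7-2$. There is a number $b$, depending only on $n$, such that*

$$0<b<c,\qquad c-b\le\frac{2(1-c)}{n-2},\qquad I+b(X-I)\in\mathcal A_n\quad\forall X\in\mathcal E_n .$$

**Proof.** Let $s,\kappa$ be as in Lemma 3.1. We have $c^2=3-4c$ and $3s-2\kappa=8c-5>0$. Define

$$\omega(b):=b^2+3c-2=\kappa-(c^2-b^2).$$

The function $(n-2)(c-b)-2\omega(b)$ equals $ns-2\kappa>0$ at $b=\kappa$, and equals $-2\kappa<0$ at $b=c$. Choose a zero $b\in(\kappa,c)$ and write $\omega=\omega(b)$. Then $0<\omega\le\kappa$, and $c-b=2\omega/(n-2)$ satisfies the stated bound. Put

$$\theta:=\frac{n\omega}{n-2}=\omega+(c-b)=\kappa-(c-b)(c+b-1).$$

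Since $b>1-c$, we get $0<\theta\le\kappa<\frac32s$. Also $b^2<3-4c$, so Lemma 3.1 applies. For $i\ne j$ we have $\sum_{k\ne i,j}X_{ik}X_{jk}=(X^2)_{ij}-2X_{ij}$. Summing (3.1) therefore gives

$$\sum_{k\ne i,j}\mathbb EM_{ik}M_{jk}=\big((n-2)c-2\omega\big)X_{ij}+\Big(\omega-\frac{n-2}n\theta\Big)(X^2)_{ij}=(n-2)\,bX_{ij},$$

which is (2.1). ■

## 4 Upper Bounds - Higher Liftings

We use the multilinear moments of a Gaussian vector, divided by $\xi_d$, as pseudomoments. Positivity then involves products of the constraints $1-\langle v_i,w\rangle^2\ge0$. The main step is to replace such products by single ball constraints, charging one degree for each dimension of the ball.

### 4.1 Products of Constraints

For a subspace $V\subseteq\Re^r$ with orthogonal projection $P_V$, let

$$B_V(w):=1-|P_Vw|^2 .$$

Let $\mathcal K_k$ be the convex cone of polynomials in $w\in\Re^r$ generated by

$$q^2\quad(\deg q\le k)\qquad\text{and}\qquad B_V\,q^2\quad(\dim V\ge1,\ \ \dim V+\deg q\le k).$$

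**Lemma 4.1** *If $v$ is a unit vector, then $(1-\langle v,w\rangle^2)\,\mathcal K_k\subseteq\mathcal K_{k+1}$.*

**Proof.** For a generator $q^2$ the claim is immediate, using $V=\operatorname{span}v$.

Consider a generator $B_Vq^2$. Write $v=\alpha u+\beta u'$, where $u\in V$ and $u'\perp V$ are unit vectors and $\alpha^2+\beta^2=1$. (If $v\in V$, take $\beta=0$ and omit the terms containing $\beta$.) Put

$$p=\langle u,w\rangle,\qquad p'=\langle u',w\rangle,\qquad y=\langle v,w\rangle=\alpha p+\beta p',\qquad h=|P_Vw|^2-p^2 .$$

Then $h$ is a sum of squares of linear forms. With $V'=V+\operatorname{span}u'$, we claim that

$$B_V\,(1-y^2)=\big(\alpha(1-h)-py\big)^2+\beta^2h\,p'^2+\alpha^2h\,B_V+\beta^2B_{V'} . \tag{4.1}$$

Indeed, $B_V=1-h-p^2$ and $B_{V'}=B_V-p'^2$, so the right-hand side expands to

$$(1-h)-p^2+p^2y^2-(1-h)\big(2\alpha py-\alpha^2p^2+\beta^2p'^2\big).$$

The last bracket equals $y^2$, which proves (4.1).

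Now multiply (4.1) by $q^2$, where $\deg q\le k-\dim V\le k-1$. The first two terms become sums of squares of polynomials of degree at most $k+1$. The third becomes $B_V$ times a sum of squares of polynomials of degree at most $\deg q+1$. In the fourth, the dimension has increased by one and $q$ is unchanged. So all four lie in $\mathcal K_{k+1}$. ■

### 4.2 Gaussian Moments

**Lemma 4.2** *Let $g$ be a standard Gaussian vector in $\Re^r$. Then $\mathbb E f(g/\xi_d)\ge0$ for all $f\in\mathcal K_d$.*

**Proof.** We must show that

$$\mathbb E\,|P_Vg|^2q(g)^2\le\xi_d^2\;\mathbb E\,q(g)^2,\qquad\text{if } m:=\dim V\ge1,\ \ \deg q\le d-m. \tag{4.2}$$

We may assume that $V$ is spanned by the first $m$ unit vectors. In this proof, $\|\cdot\|_2$ is the Gaussian $L^2$ norm.

Let $\mathcal H_j$ be the span of the products $\prod_aHe_{k_a}(g_a)$ with $\sum_a k_a=j$. These spaces are mutually orthogonal. The derivative $\partial_a$ maps $\mathcal H_j$ into $\mathcal H_{j-1}$, and its adjoint $\partial_a^*=g_a-\partial_a$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$. For $f\in\mathcal H_j$, we have the standard identities

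$$\sum_{a=1}^r\|\partial_af\|_2^2=j\|f\|_2^2,\qquad \|\partial_a^*f\|_2^2=\|\partial_af\|_2^2+\|f\|_2^2 .$$

Consequently

$$\sum_{a\le m}\|\partial_af\|_2^2\le j\|f\|_2^2,\qquad \sum_{a\le m}\|\partial_a^*f\|_2^2\le(j+m)\|f\|_2^2 .$$

Write $q=\sum_{j=0}^{d-m}q_j$ with $q_j\in\mathcal H_j$. Put $\eta_j=\|q_j\|_2$, and $\eta_j=0$ for all other $j$. For $0\le j\le d-m+1$, the $\mathcal H_j$ component of the vector $(g_aq)_{a\le m}$ is $(\partial_a^*q_{j-1}+\partial_aq_{j+1})_{a\le m}$. Its norm is at most

$$\sqrt{j+m-1}\;\eta_{j-1}+\sqrt{j+1}\;\eta_{j+1}\ \le\ \sqrt{j+m-1}\;\eta_{j-1}+\sqrt{j+m}\;\eta_{j+1}.$$

Define $\zeta_k:=\eta_{k-m+1}$ for $k=0,\dots,d$. The right-hand side above is $(J\zeta)_{j+m-1}$. Summing the squares over $j$, we find that the left-hand side of (4.2) is at most

$$|J\zeta|^2\le\xi_d^2|\zeta|^2=\xi_d^2\|q\|_2^2 .$$

■

**Theorem 4.1** *For all $n,d\ge1$ and all $X\in\mathcal E_n$,*

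$$I+\xi_d^{-2}(X-I)\in\mathcal L_n^d .$$

**Proof.** Let $X$ be the Gram matrix of $v_1,\dots,v_n\in\Re^r$, and put $z(w):=(\langle v_i,w\rangle)_{i\le n}$. For a polynomial $q$ in $x$, let $\hat q$ be its multilinear reduction modulo the relations $x_i^2=1$. Define

$$\tilde{\mathbb E}q:=\mathbb E\,\hat q\big(z(g/\xi_d)\big).$$

This functional is normalized and vanishes on multiples of $x_i^2-1$. It satisfies $\tilde{\mathbb E}x_ix_j=X_{ij}/\xi_d^2$ for $i\ne j$. It remains to prove that $\tilde{\mathbb E}p^2\ge0$ when $\deg p\le d$, and we may take $p$ multilinear.

For fixed $z\in\Re^n$, Taylor's formula gives

$$p(x)=\sum_{T\subseteq\{1,\dots,n\}}\partial_Tp(z)\prod_{i\in T}(x_i-z_i).$$

The linear map $q\mapsto\hat q(z)$ is multiplicative on polynomials in disjoint sets of variables. It sends $x_i-z_i$ to $0$ and $(x_i-z_i)^2$ to $1-z_i^2$. Hence

$$\widehat{p^2}(z)=\sum_{|T|\le d}\big(\partial_Tp(z)\big)^2\prod_{i\in T}(1-z_i^2). \tag{4.3}$$

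Substitute $z=z(w)$. The square in the term indexed by $T$ lies in $\mathcal K_{d-|T|}$. After $|T|$ applications of Lemma 4.1, the whole term lies in $\mathcal K_d$. Lemma 4.2 completes the proof. ■

## 5 Lower Bounds

We now show that the constants cannot be improved. The nodes are placed at the points of a spherical design, and each point is repeated many times. The repetition forces the averages of a lifted solution over the copies to depend linearly on the point.

### 5.1 Repeated Designs

Fix $r\ge2$ and $k\ge2$. By a theorem of Seymour and Zaslavsky [18], there is a spherical $k$-design in $\Re^r$. This is a finite set of unit vectors $a_1,\dots,a_N$ on which every polynomial of degree at most $k$ has the same average as on the unit sphere. Thus odd powers of $\langle a_p,w\rangle$ of degree at most $k$ average to zero, and

$$\frac1N\sum_p\langle a_p,w\rangle^{2j}=\frac{(2j-1)!!\,|w|^{2j}}{r(r+2)\cdots(r+2j-2)},\qquad 2j\le k. \tag{5.1}$$

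If $k\ge4$, then also

$$\frac1N\sum_p(a_p^TAa_p)^2=\frac{(\operatorname{trace}A)^2+2\|A\|^2}{r(r+2)},\qquad\forall A\in\mathcal S^r. \tag{5.2}$$

Let $U$ be the $N\times r$ matrix with rows $a_p^T$. Then $U^Te=0$ and $U^TU=\frac NrI$. The matrix $P:=\frac rNUU^T$ is the orthogonal projection onto the range of $U$.

For $n\ge N$, partition the nodes into blocks $C_1,\dots,C_N$ whose sizes $m_p$ differ by at most one. Let $f_p$ be the indicator vector of $C_p$ divided by $m_p$, and let $F:=[f_1\ \cdots\ f_N]$. Then $nF^TF\to NI$ as $n\to\infty$.

**Lemma 5.1** *Let $\mathcal R_n$ be one of $\mathcal A_n$, $\mathcal B_n$, $\mathcal L_n^d$, and let $0<c\le1$. Suppose that $\rho_+(\mathcal R_n)\le1/c$ along an infinite sequence of values of $n$. Then, along this sequence, there are $X_n\in\mathcal R_n$ with*

$$F^TX_nF\to c\,UU^T .$$

**Proof.** Put $v_i=a_p$ for $i\in C_p$, and apply Lemma 2.1(2) to the Gram matrix of these vectors. The resulting $X_n$ satisfies

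$$(F^TX_nF)_{pq}\le c\langle a_p,a_q\rangle+\delta_{pq}/m_p .$$

The matrices $F^TX_nF$ are bounded. Any limit point $\bar X$ is positive semidefinite and is entrywise at most $cUU^T$. Thus $0\le e^T\bar Xe\le c|U^Te|^2=0$, which forces equality in every entry. ■

### 5.2 Second Lifting

**Theorem 5.1**

$$\liminf_{n\to\infty}\rho_+(\mathcal A_n)\ge\frac{2+\sqrt7}3,\qquad \liminf_{n\to\infty}\rho_+(\mathcal B_n)\ge\frac{3+\sqrt{17}}4 .$$

**Proof.** Suppose that the hypothesis of Lemma 5.1 holds for $\mathcal A_n$ or for $\mathcal B_n$. Put $\beta=1$ in the first case and $\beta=c$ in the second. We will show that

$$c^2+4c-2\le\beta. \tag{5.3}$$

This gives $c\le\sqrt7-2$ and $c\le(\sqrt{17}-3)/2$, respectively, and the theorem follows.

Fix $r$ and a $4$-design. Let $M$ be an admissible matrix witnessing $X_n\in\mathcal R_n$. In both cases $\mathbb EM=X_n$ and $\mathbb EM^2=nX_n$. Define

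$$\bar M:=F^TMF,\qquad A:=(r/N)^2\,U^T\bar MU,\qquad\text{so that}\quad P\bar MP=UAU^T .$$

Each entry of $\bar M$ is an average of entries of $M$, so its second moment is at most one. In particular, $\mathbb E\|A\|^2$ is bounded. We estimate the three terms in (5.2) as $n\to\infty$.

1. By Lemma 5.1, $\mathbb EA\to cI$. Hence
$$\mathbb E(\operatorname{trace}A)^2\ge c^2r^2-o(1).$$

2. The matrix $R:=FU(U^TF^TFU)^{-1/2}$ has orthonormal columns. It equals $\frac{\sqrt{nr}}NFUD$, where $D$ is deterministic and symmetric and tends to $I$. Splitting the symmetric matrix $M$ into blocks along the range of $R$ and its orthogonal complement gives
$$\|M\|^2\ge2\|MR\|^2-\|R^TMR\|^2 .$$
Here $\mathbb E\|M\|^2=n^2$ and $R^TMR=\frac nrDAD$. By Lemma 5.1,
$$\mathbb E\|MR\|^2=n\operatorname{trace}R^TX_nR=(c+o(1))\,n^2 .$$
Therefore
$$\mathbb E\|A\|^2\ge(2c-1)r^2-o(1).$$

3. The squared operator norm of $F$ is $1/\min_pm_p$. So
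$$\mathbb E\|\bar M(I-P)\|^2\le\frac n{\min_pm_p}\operatorname{trace}\big((I-P)F^TX_nF(I-P)\big)\to0 .$$
Since $\bar M$ is symmetric, $\mathbb E\|\bar M-P\bar MP\|^2\to0$. Thus
$$\mathbb E(a_p^TAa_p)^2=\mathbb E\bar M_{pp}^2+o(1).$$
We know that $\mathbb E\bar M_{pp}^2\le1$. In the case of $\mathcal B_n$, more is true. The entry $\bar M_{pp}$ is the average over $k\in C_p$ of the variables $(Mf_p)_k$. By the constraints of $\mathcal B_n$, each of these has second moment $f_p^TX_nf_p$, which tends to $c$. So in both cases
$$\mathbb E(a_p^TAa_p)^2\le\beta+o(1).$$

Taking expectations in (5.2) and letting $n\to\infty$ gives

$$c^2r^2+2(2c-1)r^2\le\beta\,r(r+2).$$

Since $r$ is arbitrary, (5.3) follows. ■

### 5.3 Higher Liftings

**Theorem 5.2** *For each fixed $d\ge1$, we have $\liminf_{n\to\infty}\rho_+(\mathcal L_n^d)\ge\xi_d^2$.*

**Proof.** Suppose that the hypothesis of Lemma 5.1 holds for $\mathcal L_n^d$. We must show that $c\,\xi_d^2\le1$. We repeatedly use the Cauchy–Schwarz inequality for functionals that are nonnegative on squares.

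*Step 1: block averages.* Fix $r$ and a $2d$-design. Let $\tilde{\mathbb E}_n$ be a pseudoexpectation of degree $2d$ with $\tilde{\mathbb E}_nxx^T=X_n$, and put $y:=F^Tx$. Modulo the relations $x_i^2=1$,

$$1-y_p^2=\frac1{m_p}\sum_{i\in C_p}(x_i-y_p)^2 .$$

Hence $\tilde{\mathbb E}_n\,y_p^2q(y)^2\le\tilde{\mathbb E}_n\,q(y)^2$ whenever $\deg q\le d-1$. It follows that all pseudomoments of $y$ lie in $[-1,1]$. Along a subsequence they converge. The limit is a functional $\Phi$ on the polynomials in $y_1,\dots,y_N$ of degree at most $2d$, with

$$\begin{aligned}&\Phi(1)=1,&&\Phi(q^2)\ge0\quad(\deg q\le d),\\ &\Phi(yy^T)=cUU^T,\qquad&&\Phi(y_p^2q^2)\le\Phi(q^2)\quad(\deg q\le d-1).\end{aligned}\tag{5.4}$$

*Step 2: linearity.* Put $w:=\frac rNU^Ty$. Then $\Phi(|w|^2)=cr$. The linear form $\ell_p:=y_p-\langle a_p,w\rangle$ is the $p$-th entry of $(I-P)y$, so $\Phi(\ell_p^2)=0$.

Let $\mu$ be a monomial of degree at most $d-1$. Removing its factors one at a time with (5.4) gives $\Phi(\ell_p^2\mu^2)\le\Phi(\ell_p^2)=0$. By Cauchy–Schwarz, $\Phi(\ell_p\mu\mu')=0$ for every monomial $\mu'$ of degree at most $d$. So $\Phi(\ell_pq)=0$ whenever $\deg q\le2d-1$. We may therefore replace $y_p^2$ by $\langle a_p,w\rangle^2$ in the last inequality of (5.4).

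*Step 3: reduction to two variables.* Give the variable $t$ weight one and the variable $u$ weight two. For a polynomial $h(t,u)$ of weight at most $2d$, define

$$\Lambda_r(h):=\frac1N\sum_p\Phi\Big(h\big(\langle a_p,w\rangle,\ |w|^2/r\big)\Big).$$

Then $\Lambda_r(1)=1$, $\Lambda_r(u)=c$, and

$$\Lambda_r(h^2)\ge0\quad(\text{weight of }h\le d),\qquad \Lambda_r(t^2h^2)\le\Lambda_r(h^2)\quad(\text{weight of }h\le d-1). \tag{5.5}$$

Monomials that are odd in $t$ are sent to zero. By (5.1),

$$\Lambda_r(t^{2j}u^i)=\frac{(2j-1)!!\;r^j}{r(r+2)\cdots(r+2j-2)}\,\Lambda_r(u^{i+j}).$$

By (5.5), $0\le\Lambda_r(t^{2j})\le1$ for $j\le d$. So all these values stay bounded as $r\to\infty$. Along a subsequence, $\Lambda_r$ converges to a functional $\Lambda$ that again satisfies (5.5). Put $c_k:=\Lambda(u^k)$. Then $c_0=1$ and $c_1=c$. If all terms of $h$ have weight $2k\le 2d$, then

$$\Lambda(h)=c_k\,\mathbb E\,h(g,1), \tag{5.6}$$

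where $g$ is a standard Gaussian variable.

Let $1\le k\le d-1$. For odd $k$, apply Cauchy–Schwarz to $u^{(k-1)/2}$ and $u^{(k+1)/2}$. For even $k$, apply it to $tu^{k/2-1}$ and $tu^{k/2}$. In both cases we obtain $c_k^2\le c_{k-1}c_{k+1}$. By induction, all $c_k$ are positive and

$$c_{k+1}/c_k\ge c,\qquad 0\le k\le d-1. \tag{5.7}$$

*Step 4: comparison with $J$.* For $0\le k\le d$, let

$$h_k:=\frac{u^{k/2}He_k(t/\sqrt u)}{\sqrt{k!\,c_k}} .$$

This is a polynomial all of whose terms have weight $k$, and its parity in $t$ is that of $k$. By (5.6) and the Hermite recurrence, $\Lambda(h_jh_k)=\delta_{jk}$. Likewise, for $j,k$ of opposite parity, $\Lambda(th_jh_k)=0$ unless $|j-k|=1$. Finally, by (5.7),

$$\Lambda(th_kh_{k+1})=\sqrt{(k+1)c_{k+1}/c_k}\ \ge\ \sqrt c\;J_{k,k+1}.$$

Let $\zeta\ge0$ be a unit vector with $J\zeta=\xi_d\zeta$. Split $\sum_k\zeta_kh_k=H+H'$, where $H$ contains the terms with $k\equiv d \pmod 2$. Then $H'$ has weight at most $d-1$. Using (5.5) twice,

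$$\sqrt c\,\xi_d=\sqrt c\,\zeta^TJ\zeta\le2\Lambda(H\cdot tH')\le\Lambda(H^2)+\Lambda(t^2H'^2)\le\Lambda(H^2)+\Lambda(H'^2)=1 .$$

■

## 6 Conclusion

We have found the asymptotically largest factor by which the second lifting, its tighter variant, and each fixed Lasserre level can reduce the gain of the basic SDP bound. Thus the basic bound alone tells us, before any larger SDP is solved, how far the strengthened bound can fall. The constants also measure what each group of constraints contributes. Imposing (2.1) term by term raises the limiting factor from about $1.55$ to about $1.78$, and the remaining symmetries of degree 4 moments raise it to $3$.

Two questions remain. We have not decided whether $\rho(\mathcal A_n)\le(2+\sqrt7)/3$ holds for every finite $n$, i.e. whether the $O(1/n)$ term in Theorem 2.1 can be removed. Also, our extremal graphs come from a separation argument, and it would be useful to have small explicit ones.
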